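# Attention Sinks Are PageRank: Emergence, Location and Benign Effects at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained language models put much of their attention on the first token. This sink forms whatever the token is, and its value vector is unusually small. Existing proofs of sink formation either supply a dedicated start token or produce a sink with the largest value. We prove that training creates a low-value sink with no special token, and we determine where it forms. We study an attention-only Transformer of any depth whose last block is trained from zero, by gradient flow on the population cross-entropy, to retrieve a token on some queries and summarize the context on others. On summary queries, its attention converges to the **PageRank vector of the lower blocks' attention**, with a damping factor that tends to one. Sinks therefore form where a random walk along the lower attention is absorbed. Under a causal mask this is the first token. The same law gives exact sink masses for prefix, window and document masks, and for separators that attend only to themselves. The loss converges to the Bayes optimum. For two blocks, we also show that the sink is necessary and that the law survives slow training of the first block.

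## 1 Introduction

An *attention sink* is a token that receives a large share of attention without being relevant to the prediction (Xiao et al., 2024). Experiments have given a fairly precise picture of it. The sink appears at the first position even when the token there is random, and its value vector is small (Gu et al., 2025). It moves when the mask changes (Gu et al., 2025). A second sink appears when a later token is forced to attend only to itself (Kiya et al., 2026). Removing the sink from the cache destroys the model's predictions (Xiao et al., 2024).

Our starting point is Anonymous (2026). They prove that gradient descent creates a first-token sink in a two-block Transformer, because causal averaging in the first block gives that token the largest gradient. Their task is memorization, with each token tied to one position of one sequence. The resulting sink has the *largest* value and supplies the prediction. Analyses that do obtain low-value sinks assume a dedicated beginning-of-sequence (BOS) token, so the location of the sink is given in advance. This leaves a basic question open:

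*When no token is special, why does training build a sink, and what decides where it goes?*

We answer it for a head that must make sharp predictions on some queries and mild ones on others. The head learns to subtract the lower blocks' attention output from each token's embedding. A mild query can undo this subtraction only by solving the PageRank equation of the lower attention. The solution accumulates on tokens that attended only to themselves, and these are the tokens whose values the subtraction cancels.

Our contributions are as follows.

- **The PageRank law.** At any depth, from zero initialization and with a single learning rate, summary attention approaches PageRank in time polynomial in the vocabulary size. It tracks PageRank from then on (Theorem 4.3).
- **The location and mass of sinks.** Under a causal mask, the first token's attention tends to one and its relative value norm tends to zero (Theorem 4.4). For other masks, sink masses are absorption probabilities, which we compute (Theorem 4.5).
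- **Benign and necessary sinks.** The trained model becomes Bayes optimal on fresh sequences. In a causal two-block model that must be able to retrieve every position after the first, every near-optimal solution has a first-token sink (Theorem 4.6). The PageRank law also holds when the first of two blocks is trained at a small rate (Theorem 4.7).

## 2 Related Work

**Attention Sink.** Bondarenko et al. (2023) interpret sinks as a way for a head to do nothing, and Barbero et al. (2025) as protection against over-mixing. Guo et al. (2024) introduce the Bigram-Backcopy task, on which ours is modelled, and analyze simplified dynamics of a BOS sink. Ran-Milo (2026) and Súkeník et al. (2026) prove that a head that must sometimes output zero needs a sink. Their results are static and assume a BOS token. Li et al. (2026) and Kiya et al. (2026) trace the sink experimentally to the fact that the first token is never mixed with others. To our knowledge, no earlier theorem derives a low-value sink from training without a special token.

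**Training Dynamics of Transformers.** Anonymous (2026) is the closest work. We keep its concatenated architecture, frozen lower attention, one-hot tokens, zero initialization and cross-entropy loss. We allow any depth, an extension it leaves open. Varre et al. (2026) show that gradient flow polarizes a softmax toward the token whose value projection is initially largest. The potential in our Lemma C.1, like theirs, is built from exponentials of negative scores. Position-based attention scores are a common simplification (Jelassi et al., 2022; Nichani et al., 2024).

**Attention as a Markov Chain.** Attention rollout multiplies attention matrices across layers (Abnar & Zuidema, 2020). Wu et al. (2025) show that under causal masks this product concentrates on the first token as depth grows. Erel et al. (2025) rank tokens by the stationary law of an attention matrix. In these works the chain is a tool for analyzing given attention maps. Here a *single trained head learns* the chain's long-run distribution as its own attention pattern. PageRank is due to Page et al. (1999). Its concentration on closed classes as the damping factor tends to one is classical (Boldi et al., 2005).

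## 3 Problem Setup

An input consists of a query type $q$ from a finite set and a context $X=[x_1,\dots,x_T]^\top$ of one-hot tokens in $\mathbb R^d$. The length $T=T_q\ge2$ may depend on the type. For example, $q$ can record the current position and whether the current token is a trigger. We drop the index $q$ when it is clear.

**Lower Blocks.** The model has $L\ge2$ blocks. Block $l<L$ has identity values and a fixed row-stochastic attention matrix $A_q^{(l)}$. Its output is concatenated to its input:

$$H^{(0)}=X,\qquad H^{(l)}=\big[H^{(l-1)},\,A^{(l)}H^{(l-1)}\big].$$

Hence $H^{(L-1)}=[M_0X,M_1X,\dots,M_mX]$ with $m=2^{L-1}-1$. Here $M_0=I$, and the *path matrices* $M_1,\dots,M_m$ are the products $A^{(l_k)}\cdots A^{(l_1)}$ with $l_1<\dots<l_k$. Zero query-key weights under a causal mask give the *uniform causal pattern*, $A_{jk}=1/j$ for $k\le j$.

**Last Block and Prediction.** The last block has a score vector $z_q\in\mathbb R^{T_q}$ for each type and one value matrix $W\in\mathbb R^{(m+1)d\times d}$. Its attention and output logits are

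$$a_q=\operatorname{softmax}(z_q),\qquad o=\sum_{j=1}^T a_{q,j}v_j,\qquad v_j=W^\top h_j,$$

where $h_j^\top$ is row $j$ of $H^{(L-1)}$. Equivalently, the query-key matrix acts on one-hot encodings of type and position.

Some positional information is needed. Suppose the two-block model of Anonymous (2026), whose scores are $h_T^\top W_{QK}h_j$, is trained on a distribution of distinct tokens that is invariant under permuting the vocabulary. By symmetry, each $d\times d$ block of $W_{QK}$ stays in the span of $I$ and $\mathbf 1\mathbf 1^\top$. For every $j<T$, the halves of $h_T$ and $h_j$ have unit sums and inner products $0,0,1/T,1/T$. Positions $1,\dots,T-1$ therefore receive equal attention forever. That model's sink disappears once tokens are resampled.

**Training Algorithm.** Let $\mathcal L$ be the population cross-entropy of $\operatorname{softmax}(o)$, and let $E=\mathcal L-\mathcal L_{\rm Bayes}$ be the excess loss. We train the last block by gradient flow:

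$$\frac{dW}{dt}=-\nabla_W\mathcal L,\qquad \frac{dz_q}{dt}=-\nabla_{z_q}\mathcal L .$$

## 4 Training Dynamics Analysis of Attention Sinks

We first state the general law. We then use it to locate sinks and explain why they do not harm prediction.

### 4.1 The PageRank Law

**Dataset.** Type $q$ is drawn with probability $p_q>0$. The context consists of $T_q$ distinct tokens drawn uniformly from the vocabulary, so there is no BOS token. Each type is of one of two kinds, and both kinds occur.

- **Retrieval.** The next token is $x_s$, for a target position $s=s_q$.
- **Summary.** The next token is drawn from $\operatorname{softmax}\big(\frac{\sigma_*}{T}\sum_jx_j\big)$, where $\sigma_*>0$ is fixed.

A summary query thus favours all context tokens equally. When $\sigma_*$ is small, it asks the head to do almost nothing. Including a summary type for every length models prediction at all positions.

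**Assumption 4.1 (Initialization).** $W(0)=0$ and $z_q(0)=0$ for all $q$.

Let $\Gamma=\max_q\sum_{i=1}^m(\text{largest column sum of }M_{q,i})$ and $\chi=1/(20\Gamma)$. Note that $\Gamma\ge m$.

**Assumption 4.2 (Mixing at the targets).** For each retrieval type and each $i\ge1$, the entries in row $s$ and column $s$ of $M_i$ are at most $\chi$. All off-diagonal entries of $M_i$ are at most $1-\chi$.

The patterns of summary types are arbitrary and enter only through $\Gamma$. For uniform causal patterns, it suffices that the targets satisfy $s\ge20(2+\ln T_{\max})^{2L-3}$. Lemma A.2 covers the other masks used below.

**Definition of PageRank.** Let $u=\mathbf 1/T$. For a stochastic matrix $M$ and a damping factor $\lambda\in[0,1)$,

$$\pi(M,\lambda)=(1-\lambda)(I-\lambda M^\top)^{-1}u=\sum_{n\ge0}(1-\lambda)\lambda^n(M^\top)^nu. \tag{1}$$

This is the law of the endpoint of a walk that starts at a uniform position, follows $M$, and stops with probability $1-\lambda$ before each step.

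Write $\Pi=I-\mathbf 1\mathbf 1^\top/d$. Constants $C$ and $d_0$ may depend on the depth, the types, their probabilities and patterns, and $\sigma_*$. They do not depend on $d$ or on time.

**Theorem 4.3 (PageRank Law).** *Under Assumptions 4.1 and 4.2, there are $C,d_0$ such that the following hold for all $d\ge d_0$ and all $t\ge d^2\ln^3d$.*

1. ***Values.** There are scalars $\alpha(t)>0$ and $\lambda(t)\in(0,1)$, and a convex combination $\bar M(t)$ of $M_1,\dots,M_m$, such that*
$$v_j=\alpha\,\Pi\Big(x_j-\lambda\sum_k\bar M_{jk}x_k\Big),\qquad 1-\lambda\le\frac{2\sigma_*}{\ln t}.$$
2. ***Summary attention.** For every summary type and every position $j$,*
$$\left|\frac{a_{q,j}(t)}{\pi_j(\bar M(t),\lambda(t))}-1\right|\le\frac{Cd\ln d}{\sqrt t}.$$
3. ***Retrieval attention.** For every retrieval type, $a_{q,s}(t)\ge1-C/d$.*
4. ***Loss.** $E(t)\le Cd\ln^2d/t$.*

For two blocks, $\bar M$ is just the first block's attention matrix.

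The law comes from softmax normalization. Attention weights sum to one in every block. As a result, the logits of the context tokens, measured against absent tokens, have the same sum $\alpha(1-\lambda)$ on every query. Summary queries hold this sum at $\sigma_*$, while retrieval queries push $\alpha$ to infinity. Together they force $\lambda\to1$.

Attending to position $j$ now adds $x_j$ but subtracts the tokens that $j$ attended to. A summary query has to restore those tokens by attending to them. This subtracts the tokens that *they* attended to, and so on. Summing the corrections gives the series (1).

### 4.2 First Token Sink

Under a causal mask, every chain of corrections ends at position 1.

**Theorem 4.4 (First Token Sink).** *In the setting of Theorem 4.3, let all lower patterns be uniform causal. For every summary type and every context,*

$$a_{q,1}(t)\ge\Big(1-\frac{Cd\ln d}{\sqrt t}\Big)(eT)^{-2\sigma_*/\ln t},\qquad \max_{j\ge2}\frac{\|v_1\|}{\|v_j\|}\le\frac{6\sigma_*}{\ln t}.$$

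*For two blocks, the PageRank vector is*

$$\pi_1=\prod_{i=1}^{T-1}\frac{i}{i+1-\lambda},\qquad \pi_{j+1}=\Big(1-\frac\lambda j\Big)\pi_j. \tag{2}$$

Summary queries of all lengths therefore converge on the same key, and its value becomes negligible relative to the others. By (2), the two-block sink has mass of order $T^{-(1-\lambda)}$, followed by a tail of order $j^{-\lambda}$.

### 4.3 Separator Sinks and Other Masks

**Theorem 4.5 (Sink Location).** *In the setting of Theorem 4.3, suppose that all lower blocks of a summary type use one pattern $A$ with positive diagonal. Then*

$$\lim_{t\to\infty}a_q(t)=\lim_{n\to\infty}(A^\top)^nu .$$

*When each position attends uniformly to the positions it sees, this limit is as follows.*

| Mask of the lower blocks | Limiting attention |
|---|---|
| Causal, or sliding window of width at least 2 | All mass on position 1 |
| Bidirectional prefix of length $k$, then causal | Mass $1/k$ on each prefix position |
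| Causal within documents of lengths $n_1,n_2,\dots$ | Mass $n_i/T$ on the first token of document $i$ |
| Causal, with positions in $\mathcal C\ni1$ attending only to themselves | Mass $\frac1k\prod_{k'\in\mathcal C,\,k'>k}\big(1-\frac1{k'}\big)$ on each $k\in\mathcal C$ |
| Bidirectional | Uniform, with no sink |

The last block sees the whole context in every case. The fourth row shows that first-token sinks and separator sinks can have one cause. A position that attends only to itself becomes a sink even if its token is random, and earlier such positions receive at least as much mass as later ones.

### 4.4 Compatibility of Attention Sinks with Prediction Accuracy

By Theorem 4.3, summary predictions converge to the true law. A head with almost all its attention on position 1 thus computes, in the limit, the exact uniform average of the context.

The sink nevertheless cannot be discarded. In the setting of Theorem 4.4, delete key 1 and renormalize the attention. This multiplies the logits of $x_2,\dots,x_T$, measured against absent tokens, by $1/(1-a_{q,1})$. Those logits converge to $\sigma_*/T>0$, so the loss after deletion diverges as training continues.

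For two blocks, no choice of causal first block avoids the sink.

**Theorem 4.6 (Necessity).** *Let $L=2$, and let each $A_q$ be the leading $T_q\times T_q$ submatrix of one arbitrary lower-triangular stochastic matrix $A$. Suppose some retrieval type has $s_q=T_q$. There are $C,d_0$, independent of $A$, with the following property. If $d\ge d_0$ and parameters $(W,z)$ achieve $E\le1/(Cd)$, then*

$$a_{q,k}\le\frac{2\sigma_*}{\ln(1/E)}$$

*for every summary type $q$ and every $k\le T_q$ that is the target of some retrieval type. In particular, if all positions after the first are targets, then $a_{q,1}\to1$ as $E\to0$.*

Theorem 4.6 uses neither assumption. The next result lets the first block learn.

**Theorem 4.7 (Training Both Blocks).** *Let $L=2$, and let the patterns $A_q$ depend smoothly on a parameter $\phi$. Train $\phi$ and the first block's value matrix, initialized at $I$, at rate $\eta$ relative to the last block. Suppose Assumptions 4.1 and 4.2 hold at initialization and $d\ge d_0$. Then there is $\eta_0(d)>0$ such that, for $0\le\eta\le\eta_0(d)$,*

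$$E(t)\to0,\qquad\lambda(t)\to1,\qquad\frac{a_{q,j}(t)}{\pi_j(A_q(t),\lambda(t))}\to1$$

*for every summary type and every position.*

## 5 Proof Sketch

### 5.1 Proof Sketch for the PageRank Law

**Reduction.** By vocabulary symmetry, the $i$-th block of $W$ equals $\gamma_i\Pi$. The logits of the context tokens are then $c=Ba$, where $B=\sum_i\gamma_iM_i^\top$. For a given $B$, a summary query does best when $c$ is constant, that is, when $a\propto B^{-1}\mathbf 1$.

**Softmax Saturation.** The main difficulty is that this target moves toward the boundary of the simplex, where softmax gradients vanish. The growth of $B$ compensates for this. Near the target, any zero-sum change in $c$ can be produced by a comparably sized change in the scores, however large $B$ is (Lemma B.2). This gives $E\le C\ln d\,\|\nabla E\|$, and hence the convergence rate.

**Two Stages.** In the first stage, retrieval attention locks onto its target and summary attention approaches its moving optimum. In the second stage, retrieval mainly raises $\gamma_0$, while summary queries lower all the $\gamma_i$ by nearly the same amount. This keeps $\gamma$ in a cone on which Lemma B.2 applies, and eventually makes $\gamma_1,\dots,\gamma_m$ nonpositive.

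### 5.2 Proof Sketch for Sink Location

As $\lambda\to1$, the series (1) puts its weight on long walks. When all lower blocks share a pattern $A$, one step of $\bar M$ consists of one or more steps of $A$. The limit is therefore the long-run law of $A$, at every depth.

## 6 Comparison with Experiments

We ran no new experiments. The comparisons below are qualitative.

**Location and Value.** Gu et al. (2025) report first-token sinks with small values, including when the first token is random. With a prefix mask, they find the sink among the prefix tokens. With a sliding window, they find it on the absolute first token and not at the start of each window. These locations agree with Theorem 4.5, although they observe a single sink within the prefix where our model gives equal shares. Kiya et al. (2026) create a sink at position 16 by forcing self-attention there. This is the pattern in the fourth row of our table, but they impose it after training.

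**Early Dynamics.** In the WikiText-2 experiment of Anonymous (2026), first-token attention falls from 0.057 to 0.007 before rising to 0.162. Their theory gives a monotone increase. Ours gives an initial decrease. For two causal blocks, the first stage ends near (2) with a *negative* $\lambda$, for which $\pi_1<1/T$ (see the proof of Lemma C.1).

## 7 Conclusion

A head trained both to retrieve and to summarize learns the PageRank of the attention beneath it. In our model this accounts for the formation of sinks without a special token, their small values, their location under different masks, and their compatibility with optimal prediction.

The analysis has clear limits. Attention scores depend on position and query type, and there are no MLPs or normalization layers, so massive activations are not addressed. Training is in continuous time, $\sigma_*$ is positive, and the vocabulary is large compared with the other parameters. For more than two blocks, the lower blocks are frozen. Whether the law holds for content-dependent attention remains open.

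## Appendix Overview

- **Appendix A: Basic Calculation.** The reduced dynamics, and examples for Assumption 4.2.
- **Appendix B: Key Lemmas.** The cone of value parameters and the two kinds of attention.
- **Appendix C: The PageRank Law.** The proof of Theorem 4.3.
- **Appendix D: Remaining Proofs.** The proofs of Theorems 4.4–4.7.

Throughout, $d$ is sufficiently large and $\|\cdot\|$ is the Euclidean norm. For $v\in\mathbb R^T$, we write $v^\circ$ for $v$ minus its mean. Exponentials and quotients of vectors are entrywise.

## A Basic Calculation

The flow exists for all time, since by Cauchy–Schwarz the parameters move at most $\sqrt{tE(0)}$ by time $t$. For $\gamma\in\mathbb R^{m+1}$, put

$$\alpha=\gamma_0,\qquad\sigma=\sum_{i\ge0}\gamma_i,\qquad b=\sum_{i\ge1}|\gamma_i|.$$

For each type, put

$$B=\sum_{i\ge0}\gamma_iM_i^\top,\qquad c=Ba,\qquad J=\operatorname{diag}(a)-aa^\top,$$

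$$f(c)=\ln\Big(d-T+\sum_je^{c_j}\Big),\qquad P=\nabla f(c).$$

Since $B^\top\mathbf 1=\sigma\mathbf 1$, we have $\sum_jc_j=\sigma$ and $JB^\top\mathbf 1=0$. Let $c^*=\sigma_*u$ and write $\nabla f(c^*)=P^*\mathbf 1$. Define a convex loss $\ell$, with gradient $r$, by

$$\begin{aligned}
&\text{retrieval:}&&\ell=f(c)-c_s,&&r=P-e_s,\\
&\text{summary:}&&\ell=f(c)-f(c^*)-P^*\mathbf 1^\top(c-c^*),&&r=P-P^*\mathbf 1.
\end{aligned}$$

**Lemma A.1 (Reduced Dynamics).** *The blocks of $W$ equal $\gamma_i\Pi$ at all times, and $E=\sum_qp_q\ell_q$. Let $\kappa=d-1$. In the time variable $\tau=t/\kappa$,*

$$\dot\gamma_i=-\partial_{\gamma_i}E=-\sum_qp_q\langle M_{q,i}^\top a_q,r_q\rangle,\qquad \dot z_q=-\kappa\nabla_{z_q}E=-\kappa p_qJ_qB_q^\top r_q. \tag{3}$$

*Proof.* The loss is invariant under conjugating all blocks of $W$ by the same permutation matrix. By uniqueness of the flow, each block stays fixed by these conjugations, so it lies in the span of $\Pi$ and $\mathbf 1\mathbf 1^\top$. Adding $\mathbf 1\mathbf 1^\top$ to a block only shifts the logits, so that component has zero gradient. The output is therefore $o=\Pi X^\top c$. Up to a shift, token $x_j$ has logit $c_j$ and each absent token has logit $0$. Thus $\ell_q$ is the KL divergence of the prediction from the true law. The chain rule and $\|\Pi\|_F^2=\kappa$ give (3). ∎

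Dots denote derivatives in $\tau$. Since $\|r\|_\infty\le1$, we have $|\dot\gamma_i|\le1$. Also, $E$ is nonincreasing and $E(0)\le C\ln d$.

We record two lower bounds:

$$\text{retrieval: }\ \ell\ge\ln\big(1+(d-T)e^{-c_s}\big),\qquad\text{summary: }\ \ell\ge\frac{\min(1,\|c-c^*\|^2)}{Cd}. \tag{4}$$

The first is immediate. For the second, on the unit ball around $c^*$,

$$\nabla^2f=\operatorname{diag}(P)-PP^\top\succeq\Big(1-\sum_jP_j\Big)\operatorname{diag}(P)\succeq \frac I{Cd}.$$

Convexity extends the bound outside the ball.

For a retrieval type, let $\varepsilon=1-P_s$. For a summary type, let

$$w=c-\sigma u,\qquad N=\sum_j(e^{w_j}-1-w_j)=\sum_je^{w_j}-T .$$

**Lemma A.2 (Standard Masks).** *Suppose the lower blocks of each type share one pattern $A$. Let each position attend uniformly to an interval ending at itself, or let $A$ be the uniform prefix pattern. Then Assumption 4.2 holds if, for each retrieval type, every position that sees $s$ sees at least $n=20(2+\ln T_{\max})^{2L-3}$ positions.*

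*Proof.* The column sums of $A$ are at most $\Lambda=1+\ln T_{\max}$, so $\Gamma\le(1+\Lambda)^{L-1}$. Each path matrix is $A^k$ with $1\le k\le L-1$. Its entries are at most $\Lambda^{k-1}/n$ in row $s$ and at most $1/n$ in column $s$. Both bounds are at most $\chi$.

Off-diagonal entries of $A$ are at most $1/2$. A walk therefore avoids any given position other than its start for $k$ steps with probability at least $2^{-k}\ge1/(m+1)\ge\chi$. ∎

## B Key Lemmas

Define the cone

$$\mathcal K=\big\{\gamma:\ \sigma>0,\text{ and for some }\rho\ge0,\ |\gamma_i+\rho|\le3\chi(\alpha+\rho)\text{ for all }i\ge1\big\}.$$

Call $\gamma$ *regular* if $\sigma>0$ and, for every type, $B$ is invertible, $B^{-1}\mathbf 1>0$, and

$$|(B^{-1}\xi)_j|\le5\|\xi\|_\infty(B^{-1}\mathbf 1)_j\quad\text{for all }\xi\text{ and }j. \tag{5}$$

**Lemma B.1 (Positivity).**

1. *If $\sigma>0$ and $\gamma_1,\dots,\gamma_m\le0$, then $\gamma$ is regular, for any stochastic path matrices.*
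2. *If $\gamma\in\mathcal K$, then $\gamma$ is regular, $\alpha>0$, $b\le\alpha$ and $\rho\le2\alpha$. Moreover, either $\gamma_1,\dots,\gamma_m\le0$ or $\sigma\ge0.6\alpha$.*

*Proof.* (1) Here $B=\alpha(I-\lambda\bar M^\top)$, with $\lambda=b/\alpha<1$ and $\bar M$ a convex combination of $M_1,\dots,M_m$. The Neumann series shows that $B^{-1}$ is entrywise nonnegative with positive diagonal. This gives (5).

(2) Let $F=\alpha+\rho$, which is nonnegative by the definition of $\mathcal K$. Since $\chi m\le1/20$,

$$0<\sigma\le(1+3\chi m)F-(m+1)\rho\le1.15F-2\rho .$$

Hence $\alpha>0.425F>0$ and $\rho\le2\alpha$.

If $\rho\ge3\chi F$, then $\gamma_i\le0$ for all $i\ge1$. Part (1) applies, and $b=\alpha-\sigma<\alpha$.

Otherwise $\alpha\ge0.85F$ and $|\gamma_i|\le6\chi F\le8\chi\alpha$ for $i\ge1$. So $b\le0.4\alpha$ and $\sigma\ge0.6\alpha$. In the $\ell_\infty$ operator norm, $\|B/\alpha-I\|\le8\chi\Gamma=0.4$, and therefore $\|\alpha B^{-1}-I\|\le2/3$. It follows that $\alpha B^{-1}\mathbf 1\ge\frac13\mathbf 1$ and $\|\alpha B^{-1}\xi\|_\infty\le\frac53\|\xi\|_\infty$, which gives (5). ∎

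**Lemma B.2 (Control of Summary Logits).** *Let $\gamma$ be regular, let $\|w\|_\infty\le\sigma/(10T)$, and put $\pi=\sigma B^{-1}u$. Then:*

1. *$|a_j/\pi_j-1|\le5T\|w\|_\infty/\sigma$ for all $j$.*
2. *For each $\xi\perp\mathbf 1$ there is $\delta z$ with $BJ\,\delta z=\xi$ and $\|\delta z\|_\infty\le10T\|\xi\|_\infty/\sigma$.*
3. *$\|JB^\top v\|\ge\sigma\|v^\circ\|/(10T^{3/2})$ for all $v$.*

*Proof.* We have $a-\pi=B^{-1}w$, so (5) gives (1). In particular, $a\ge\pi/2$.

For (2), let $\delta a=B^{-1}\xi$ and $\delta z=\delta a/a$. From $\mathbf 1^\top B=\sigma\mathbf 1^\top$ we get $\delta a\perp\mathbf 1$, so $J\,\delta z=\delta a$. The bound follows from (5) and $a\ge\pi/2$.

For (3), apply (2) with $\xi=v^\circ$. Then $\|v^\circ\|^2=\langle JB^\top v,\delta z\rangle$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma B.3 (Retrieval Attention Sharpens).** *Fix a retrieval type. Let $g=B^\top r$ and $R_j=a_s/a_j$.*

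1. *Suppose all $R_j\ge1$ at the start of a time interval, and $g_j-g_s\ge G(\tau)\ge0$ on it for all $j\ne s$. Then $\dot R_j\ge\kappa p_qG/T$ on the interval for all $j\ne s$.*
2. *If $\gamma\in\mathcal K$, then $g_j\ge g_s$ for all $j$.*

*Proof.* (1) Let $\bar g=\langle a,g\rangle\ge g_s$. By (3), $\dot z_k=-\kappa p_qa_k(g_k-\bar g)$. Hence

$$\dot R_j=\kappa p_qa_s\big[(\bar g-g_s)(R_j-1)+(g_j-g_s)\big].$$

This equation is linear in $R_j-1$ with nonnegative coefficients, so $R_j\ge1$ persists. Thus $a_s\ge1/T$, and the claim follows.

(2) We have $r_s=-\varepsilon$, while the other entries $r_k=P_k$ are positive with sum at most $\varepsilon$. For $i\ge1$ and $j\ne s$, Assumption 4.2 gives

$$|(M_ir)_s|\le\chi\varepsilon,\qquad|(M_ir)_j|\le P_j+(1-\chi)\varepsilon .$$

Therefore $g_j-g_s\ge(\alpha-b)(P_j+\varepsilon)\ge0$. ∎

## C The PageRank Law

### C.1 The First Stage

**Lemma C.1.** *For all $\delta,S>0$ there is $\tau_0$, independent of $d$, such that the following hold at time $\tau_0$ for all large $d$:*

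- *$\sigma>S$, and $|\gamma_i|\le2\chi\alpha$ for all $i\ge1$;*
- *$a_s\ge1-C/d$ for every retrieval type;*
- *$N<\delta$ for every summary type.*

*Proof.* Work on a fixed bounded time interval, on which the constants may depend. There $\gamma=O(\tau)$, so all $P_j$ and $P^*$ are $O(1/d)$. By (3),

$$\dot\gamma_i=\sum_{\rm ret}p_q(M_i^\top a)_s+O(1/d). \tag{6}$$

**Retrieval types.** Consider the maximal initial interval on which $a_s\ge\frac12\max_ja_j$ for all retrieval types. On it, $a_s\ge1/(2T)$ and $\sum_{i\ge1}(M_i^\top a)_s\le2\Gamma a_s$. So (6) gives $\alpha\ge\tau/C$ and $b\le2\Gamma\alpha+O(\tau/d)$. For $j\ne s$,

$$g_j-g_s=\alpha+\sum_{i\ge1}\gamma_i\big((M_i)_{ss}-(M_i)_{js}\big)+O(\tau/d)\ge\alpha-\chi b-O(\tau/d)\ge\tau/C .$$

Lemma B.3 yields $R_j\ge1+d\tau^2/C$. The maximal interval is therefore the whole interval, and $1-a_s\le T/(1+d\tau^2/C)$. Integrating (6),

$$\gamma(\tau)=\tau\mu+O(d^{-1/2}),\qquad\mu_i=\sum_{\rm ret}p_q(M_i)_{ss}.$$

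Here $\mu_0>0$ and $0\le\mu_i\le\chi\mu_0$ for $i\ge1$. In particular, $\mu\in\mathcal K$.

**Summary types.** We have $JB^\top\mathbf 1=0$ and $\kappa P=e^c(1+O(1/d))$. By Grönwall's inequality, as $d\to\infty$ the scores converge uniformly on bounded intervals to the solution of

$$\dot z=-p_qJB^\top e^c,\qquad z(0)=0,\qquad\gamma=\tau\mu .$$

For this limit equation, $\pi=\sigma B^{-1}u$ does not depend on $\tau>0$. It is a positive probability vector by Lemma B.1. With $Z=\sum_je^{z_j}$,

$$\frac d{d\tau}\sum_j\pi_je^{-z_j}=\frac{p_q}Z\langle B(\pi-a),e^c\rangle=-\frac{p_q}Ze^{\sigma/T}\langle w,e^w\rangle\le-\frac{p_q}ZN,$$

where we used $xe^x\ge e^x-1$. So the $z_j$ are bounded below. Their sum stays zero, so $Z$ is bounded, and hence $\int_0^\infty N\,d\tau<\infty$.

There are thus arbitrarily large times at which the sum of $N$ over all summary types is below $\delta/2$. Choose such a time $\tau_0$ with $\tau_0\mu_0>2S$, and then take $d$ large. ∎

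### C.2 The Second Stage

We first fix the constants. Choose $\delta\in(0,1)$ so that $N\le\delta$ implies $\|w\|_\infty\le\sigma_*/(20T)$ for every summary type. Let $\zeta=(e^w)^\circ$. This vector does not vanish on the compact set $\{w\perp\mathbf 1:N=\delta\}$. So there is $\nu>0$ such that

$$\frac{p_q\|\zeta\|}{200T^3}\ge\nu\quad\text{whenever }N=\delta .$$

Choose $S\ge3\sigma_*+3$ with $\nu S^2>m+1$, and take $\tau_0$ from Lemma C.1.

**Lemma C.2.** *For large $d$ and all $\tau\ge\tau_0$,*

$$\gamma\in\mathcal K,\qquad\sigma\ge\sigma_*/2,\qquad N\le\delta\text{ for every summary type}. \tag{7}$$

*Moreover, $a_s\ge1-C/d$ for every retrieval type, and $E\le C\ln^2d/(\tau-\tau_0)$.*

*Proof.* The conditions (7) define a closed set, because $\rho\le2\alpha$. At time $\tau_0$ the trajectory is in its interior. Suppose (7) holds on $[\tau_0,\tau']$. We prove the other claims on this interval and show that the trajectory stays in the interior. The lemma then follows by continuity. Note that Lemma B.2 applies throughout the interval.

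**Step 1: retrieval forces.** By Lemma B.3, $a_s$ is nondecreasing, so $a=e_s+O(1/d)$. Let $\varphi_i=-\langle M_i^\top a,r\rangle$. Since $\|r\|_\infty=\varepsilon$ and $|(M_ir)_s|\le\chi\varepsilon$ for $i\ge1$,

$$\varphi_0=\varepsilon(1+O(1/d)),\qquad|\varphi_i|\le2\chi\varphi_0\ \ (i\ge1),\qquad\sum_{i\ge0}\varphi_i\ge\varepsilon/2 . \tag{8}$$

**Step 2: $\sigma>\sigma_*/2$.** Suppose $\sigma=\sigma_*/2$ at some first time. Then every summary logit is at most $0.55\sigma_*/T$. For large $d$ this gives $P_j<P^*$, so all summary residuals are negative. With (3) and (8) we get $\dot\sigma>0$, a contradiction.

**Step 3: $N<\delta$.** For a summary type, $P=\omega e^w$, where

$$\omega=\frac{e^{\sigma/T}}{d-T+e^{\sigma/T}(T+N)}\ge\frac1{d+N}.$$

So $\kappa\omega\ge1/2$. Using $\dot w\perp\mathbf 1$, $\zeta\perp\mathbf 1$ and Lemma B.2(3),

$$\dot N=\langle\zeta,\dot Ba\rangle-\kappa p_q\omega\|JB^\top\zeta\|^2\le\|\zeta\|\Big(\|\dot\gamma\|_1-\frac{p_q\sigma^2\|\zeta\|}{200T^3}\Big).$$

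Thus $N$ cannot reach $\delta$ while $\|\dot\gamma\|_1<\nu\sigma^2$. This inequality holds whenever $\sigma\ge S$, since $\|\dot\gamma\|_1\le m+1$.

It remains to treat the times after $\sigma$ first falls to $S$, if it does. At that time $\dot\sigma\le0$. The summary logits are bounded, so summary types have $r=O(1/d)$ and $\ell\le\langle r,c-c^*\rangle=O(1/d)$. By (3) and (8), $\dot\sigma\le0$ then forces $\varepsilon=O(1/d)$ for every retrieval type. Hence $E=O(1/d)$ at that time and at all later times. Pinsker's inequality gives $\|r_q\|_\infty\le\sqrt{\ell_q}$ for every type. So from then on, $\|\dot\gamma\|_1=O(d^{-1/2})<\nu\sigma_*^2/4\le\nu\sigma^2$.

**Step 4: the loss decreases.** Every $\ell_q$ is at most $C\ln d$. For a summary type, $f(c)\ge\sigma/T$, $f(c^*)\le\ln d+C$ and $P^*=O(1/d)$. It follows that $\sigma\le C\ln d$.

Consider the direction

$$\delta\gamma_0=\sigma_*-\sigma+K,\qquad\delta\gamma_1=-K,$$

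with the other $\gamma_i$ and all retrieval scores fixed. By (8), a retrieval loss has derivative at most $-(0.9K-\sigma)\varphi_0$ in this direction. Take $K$ to be a large constant multiple of $\ln d$. The derivative is then at most

$$-(1+\ell)\varepsilon=-(1+\ell)(1-e^{-\ell})\le-\ell .$$

For a summary type, the vector $\xi=c^*-c-(\delta B)a$ is orthogonal to $\mathbf 1$ and has norm $O(\ln d)$. Move its scores by the $\delta z$ of Lemma B.2(2). Then $\delta c=c^*-c$, and convexity gives $\delta\ell\le-\ell$.

The whole direction has norm $O(\ln d)$. Hence $E\le C\ln d\,\|\nabla_{(\gamma,z)}E\|$. Since $-\dot E=\|\nabla_\gamma E\|^2+\kappa\|\nabla_zE\|^2$, we obtain

$$-\dot E\ge\frac{E^2}{C\ln^2d},\qquad-\dot E\ge\frac{\sqrt\kappa\,\|\nabla_zE\|\,E}{C\ln d}. \tag{9}$$

The first inequality gives the claimed bound on $E$.

**Step 5: $\gamma$ is interior to $\mathcal K$.** Integrating (3), write $\gamma_i=F_i-\rho+\Delta_i$, where

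$$F_i=\gamma_i(\tau_0)+\int_{\tau_0}^\tau\sum_{\rm ret}p_q\varphi_{q,i},\qquad\rho=\int_{\tau_0}^\tau\sum_{\rm sum}p_q\langle u,r_q\rangle,$$

$$\Delta_i=-\int_{\tau_0}^\tau\sum_{\rm sum}p_q\langle M_i^\top a_q,r_q^\circ\rangle .$$

By Lemma C.1 and (8), $|F_i|\le2\chi F_0$ for $i\ge1$, and $F_0\ge S/1.1\ge2\sigma_*+2$.

Lemma B.2(3) and the second inequality in (9) give

$$|\Delta_i|\le C\int_{\tau_0}^\tau\|\nabla_zE\|\le\frac{C\ln d}{\sqrt d}\ln\frac{E(\tau_0)}{E(\tau)} .$$

For a retrieval type, $c_s\le\alpha+b\le2\alpha$, so (4) gives $E\ge e^{-2\alpha}/C$. Therefore $|\Delta_i|\le\theta(1+\alpha)$, where $\theta=C\ln^2d/\sqrt d$ tends to zero.

Whenever $\rho\ge0$, we have $\alpha\le F_0+\theta(1+\alpha)$. This gives $1+\alpha\le2F_0$ and $|\Delta_i|\le2\theta F_0$.

Whenever $\rho=0$, it follows that $\sigma\ge(0.9-2(m+1)\theta)F_0>\sigma_*$. Jensen's inequality then gives $\sum_je^{c_j}>Te^{\sigma_*/T}$ for each summary type. So $\sum_jP_j>TP^*$, and $\dot\rho>0$. Since $\rho(\tau_0)=0$, we conclude that $\rho\ge0$ throughout.

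Finally, for $i\ge1$,

$$|\gamma_i+\rho|\le(2\chi+2\theta)F_0<3\chi(1-2\theta)F_0\le3\chi(\alpha+\rho).$$

So $\gamma$ is interior to $\mathcal K$. ∎

### C.3 Proof of Theorem 4.3

Let $t\ge d^2\ln^3d$. Parts 3 and 4 follow from Lemma C.2 with $\tau=t/\kappa$. In particular, $dE\le C/\ln d$. By (4), every summary type satisfies

$$\|c-c^*\|\le\frac{Cd\ln d}{\sqrt t}\le\frac C{\sqrt{\ln d}} . \tag{10}$$

Hence $\sigma\le\frac32\sigma_*$. For a retrieval type, (4) gives $e^{c_s}\ge d/(CE)\ge t/(C\ln^2d)$. So $c_s\ge\frac34\ln t$ for large $d$.

Since $c_s\le2\alpha$, we have $\sigma<0.6\alpha$. Lemma B.1 then gives $\gamma_1,\dots,\gamma_m\le0$, which improves the bound to $\alpha\ge c_s\ge\frac34\ln t$. Put

$$\lambda=\frac b\alpha,\qquad\bar M=\frac1b\sum_{i\ge1}|\gamma_i|M_i .$$

Then $B=\alpha(I-\lambda\bar M^\top)$ and $1-\lambda=\sigma/\alpha\le2\sigma_*/\ln t$. Since $v_j=\Pi X^\top Be_j$, this proves part 1.

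Finally, $\sigma B^{-1}u=\pi(\bar M,\lambda)$ and $\|w\|\le\|c-c^*\|$. Lemma B.2(1) and (10) give part 2. ∎

## D Remaining Proofs

### D.1 Proof of Theorem 4.4

For the uniform causal pattern $A$, the PageRank equation reads

$$\pi_j-\lambda\sum_{k\ge j}\frac{\pi_k}k=\frac{1-\lambda}T .$$

Subtracting consecutive equations gives $\pi_{j+1}=(1-\lambda/j)\pi_j$. The last equation then gives $\pi_1\prod_{i=1}^T(1-\lambda/i)=(1-\lambda)/T$, which is (2). Hence

$$\pi_1(A,\lambda)\ge\exp\Big(-(1-\lambda)\sum_{i<T}\frac1i\Big)\ge(eT)^{-(1-\lambda)}.$$

At any depth, $(\bar M^\top)^nu$ is a convex combination of vectors $(A^\top)^ku$ with $k\ge n$. Position 1 is absorbing, so the first entry of $(A^\top)^ku$ is nondecreasing in $k$. By (1), $\pi_1(\bar M,\lambda)\ge\pi_1(A,\lambda)$. Theorem 4.3 now gives the attention bound.

Since $Be_1=\sigma e_1$, we have $\|v_1\|\le\sigma$. For $j\ge2$, the entries of $v_j$ at token $x_j$ and at an absent token differ by $\alpha(1-\lambda\bar M_{jj})\ge\alpha/2$. So $\|v_j\|\ge\alpha/3$, and the ratio is at most $3(1-\lambda)$. ∎

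### D.2 Proof of Theorem 4.5

A positive diagonal makes the chain aperiodic, so $(A^\top)^ku$ has a limit $\pi^\infty$. As above, $(\bar M^\top)^nu$ is a convex combination of these vectors with $k\ge n$. It therefore tends to $\pi^\infty$ as $n\to\infty$, uniformly in $\bar M$. Since $\lambda\to1$, equation (1) and Theorem 4.3 give $a_q\to\pi^\infty$.

Under causal and window masks, the walk ends at position 1. Under a prefix mask, it enters the prefix and is uniform there. Under a document mask, it ends at the start of its own document. Under a bidirectional mask, it stays uniform.

For the fourth row, fix $k\in\mathcal C$. The start is uniform on $[T]$, and each jump from a non-absorbing $j>k$ is uniform on $[j]$. So, given that the walk reaches $[k]$, its first position there is uniform. It is absorbed at $k$ exactly when that position is $k$. Hence

$$\pi_k^\infty=\frac1k\Big(1-\sum_{k'\in\mathcal C,\,k'>k}\pi^\infty_{k'}\Big),$$

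and downward induction on $k$ gives the product formula. ∎

### D.3 Proof of Theorem 4.6

Keep the attention fixed and average $W$ over vocabulary permutations. The loss is convex in $W$ and invariant, so it does not increase. We may therefore use the reduced model, with $B=\alpha I+\beta A^\top$ and excess loss at most $E$.

If $C$ and $d_0$ are large, (4) shows that all summary logits are positive and that $0<\sigma\le2\sigma_*$. It also shows that each retrieval type has $c_s\ge\ln(1/E)>2\sigma_*$.

For the type with $s=T$, we have $c_T=(\sigma-\beta(1-A_{TT}))a_T$. This is at most $\sigma$ if $\beta\ge0$. Hence $\beta<0$.

For a retrieval type with target $k$, it follows that $c_k\le(\alpha+\beta A_{kk})a_k$. Thus $\alpha+\beta A_{kk}\ge\ln(1/E)$. For a summary type with $T\ge k$, triangularity gives

$$2\sigma_*\ge\sum_{j\ge k}c_j=\sum_{j\ge k}a_j\Big(\sigma+|\beta|\sum_{i<k}A_{ji}\Big)\ge a_k(\alpha+\beta A_{kk})\ge a_k\ln(1/E).$$

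This is the claim. ∎

### D.4 Proof of Theorem 4.7

In this proof, constants may depend on $d$. By symmetry, the first block's value matrix stays in the span of $I$ and $\mathbf 1\mathbf 1^\top$, and the blocks of $W$ stay multiples of $\Pi$. The logits are again $c=Ba$, with $B=\alpha I+\beta A^\top$. Put $\lambda=-\beta/\alpha$.

By (4), we can fix $E_0>0$, uniformly over the patterns, so that $E<E_0$ implies the following:

- $\sigma\in[\sigma_*/2,2\sigma_*]$, and $\|w\|_\infty\le\sigma/(10T)$ for every summary type;
- $\ln((1-\varepsilon)/\varepsilon)\ge3\sigma_*+2$ for every retrieval type;
- $|\alpha|>2\sigma_*$, because $c_s\le2|\alpha|+\sigma$.

At $\eta=0$, Theorem 4.3 gives a finite time at which $E<E_0$ and $\alpha>0$. By continuous dependence on $\eta$, the same holds for all small $\eta$. Afterwards $E<E_0$, so $\alpha>2\sigma_*$ by continuity, and $\beta<0$. Lemma B.1(1) shows that Lemma B.2 applies at all later times, whatever the patterns become.

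We now use a scaling direction, as in the analysis of homogeneous networks by Lyu & Li (2020). Let $\delta W$ be $W$ with $(\sigma_*-2\sigma)\Pi$ added to its first block. Then $\delta B=B+(\sigma_*-2\sigma)I$.

For a retrieval type, the correct logit exceeds every other by at least $\ln((1-\varepsilon)/\varepsilon)$. Hence

$$\delta\ell=\langle c,r\rangle+(\sigma_*-2\sigma)\langle a,r\rangle\le-\varepsilon\ln\frac{1-\varepsilon}\varepsilon+3\sigma_*\varepsilon\le-2\varepsilon\le-\ell .$$

For a summary type, $\xi=c^*-2c-(\sigma_*-2\sigma)a$ is bounded and orthogonal to $\mathbf 1$. Lemma B.2(2) gives a bounded $\delta z$ with $\delta c=c^*-c$, so again $\delta\ell\le-\ell$.

Therefore $E\le C(1+\|W\|_F)\|\nabla_{(W,z)}E\|$. Since $\|W\|_F^2\le tE(0)$,

$$\frac{dE}{dt}\le-\frac{E^2}{C(1+t)},$$

and $E\to0$. By (4), $w\to0$, $\sigma\to\sigma_*$ and $\alpha\to\infty$. Thus $\lambda=1-\sigma/\alpha\to1$, and Lemma B.2(1) gives $a_j/\pi_j\to1$. ∎
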